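# An Elementary Proof of the Monotonicity of the Copula Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Tenzer and Elidan: along a PQD ordered family of bivariate copulas, the negative entropy is nondecreasing if the densities are TP2, and nonincreasing if they are RR2. The known proof rests on the equivalence of the PQD and supermodular orders. Ours replaces that theorem by the regrouping of one finite sum. It covers densities that vanish, are unbounded or discontinuous, or have infinite entropy.

## 1 Introduction

The mutual information of two continuous random variables is the negative entropy of their copula. It is the natural score for an edge in a graphical model, but is costly to evaluate. Elidan [2012] therefore proposed ranking edges by the magnitude of Spearman's $\rho_s$. He proved that the two rankings agree for the Gaussian and Farlie-Gumbel-Morgenstern families, and conjectured the same for others. For elliptical families, such a comparison also follows from the majorization results of Joe [1987].

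Tenzer and Elidan [2013, Theorem 3.3] found a general sufficient condition: the family is ordered by positive quadrant dependence (PQD), and its densities are totally positive of order two (TP2). Their argument, repeated in [Tenzer and Elidan, 2016], is the only one we know of. For copulas $P\le Q$ with densities $p,q$, it reads

$$\int p\log p\;\le\;\int q\log p\;\le\;\int q\log q. \tag{1}$$

The second inequality is the non-negativity of the Kullback-Leibler divergence. The difficulty lies in the first. For it, they cite the theorem that the PQD order implies the supermodular order [Shaked and Shanthikumar, 2007], which goes back to Tchen [1980]. That theorem has to be applied to $\log p$, a function that may be discontinuous, unbounded, or equal to $-\infty$ on a set of positive area.

In this work we avoid the middle integral of (1), and with it the supermodular order. We average the densities over a grid *before* taking logarithms. The comparison is then a one-line computation with finite tables, and only the function $x\log x$, which is convex and bounded below, has to be carried to the limit. No result about stochastic orders or total positivity is assumed.

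## 2 Background

In this section we fix notation and state the facts from real analysis that we use.

### 2.1 Copulas and Entropy

**Definition 2.1:** A bivariate copula $C$ is the distribution function of a pair $(U,V)$ whose coordinates are uniform on $[0,1]$. If $C$ has a density $c$, its negative entropy is

$$-H(c)=\int_{[0,1]^2}\eta(c),\qquad \eta(x)=x\log x,\quad \eta(0)=0.$$

The function $\eta$ is continuous, convex and at least $-1/e$ on $[0,\infty)$, so the integral is always defined, possibly as $+\infty$.

Besides Jensen's inequality and Fatou's lemma, we need only Lebesgue's differentiation theorem: if $f$ is integrable, then for almost every $z$, the averages of $f$ over squares containing $z$ tend to $f(z)$ as their sides tend to zero [Folland, 1999].

### 2.2 PQD Ordering and Total Positivity

**Definition 2.2:** For copulas $P,Q$, we write $P\le Q$ if $P(u,v)\le Q(u,v)$ for all $u,v$. A family $C_\theta$ is *positively PQD ordered* if $\theta_1<\theta_2$ implies $C_{\theta_1}\le C_{\theta_2}$.

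**Definition 2.3:** A non-negative function $\Psi$ of two real or integer variables is *TP2* if

$$\Psi(u,v)\,\Psi(u',v')\ \ge\ \Psi(u,v')\,\Psi(u',v)\qquad\text{whenever } u<u',\ v<v'. \tag{2}$$

It is *RR2* if the opposite inequality holds for all such points.

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. By (2), the set on which a TP2 function is positive is closed under both operations.

## 3 Monotonicity of the Copula Entropy

We first prove the theorem, then give an example, and finally compare the argument with earlier work.

### 3.1 Entropy Ordering via Finite Tables

Let $P\le Q$ be copulas with densities $p,q$. Cut the unit square into $n\times n$ equal cells. For $1\le i,j\le n$, let $p_{ij}$ and $q_{ij}$ be the masses of the cell with upper right corner $(i/n,j/n)$. For $0\le i,j\le n$, put

$$D_{ij}=Q(i/n,j/n)-P(i/n,j/n)\ \ge 0 .$$

Since the marginals agree, $D$ vanishes on the boundary of the grid. By inclusion-exclusion,

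$$q_{ij}-p_{ij}=D_{ij}-D_{i-1,j}-D_{i,j-1}+D_{i-1,j-1}. \tag{3}$$

**Observation 3.1:** If $p$ is TP2, then so is the table $(p_{ij})$. Moreover, if $D_{ij}>0$, then the four cells that meet at $(i/n,j/n)$ have positive $p$-mass.

**Proof:** For the first claim, integrate (2) with each of $u,u',v,v'$ ranging over its own grid interval. Hence $S=\{(k,l):p_{kl}>0\}$ is closed under $\vee$ and $\wedge$.

Now let $D_{ij}>0$ and $(u,v)=(i/n,j/n)$, and let $(k,l)$ be one of the four cells. Since $P(u,v)<Q(u,v)\le\min(u,v)$, both $[0,u]\times(v,1]$ and $(u,1]\times[0,v]$ have positive $p$-mass. So $S$ contains a cell $x$ with $x_1\le k$, $x_2\ge l$, and a cell $y$ with $y_1\ge k$, $y_2\le l$. As the marginals are uniform, $S$ also contains cells $s,t$ with $s_1=k$ and $t_2=l$. Therefore

$$(k,l)=(x\vee s)\wedge(y\vee t)\in S. \qquad ∎$$

We can now prove the theorem of Tenzer and Elidan.

**Theorem 3.2:** Let $P\le Q$ be copulas with densities $p,q$. If $p$ is TP2, then $-H(p)\le -H(q)$. If $q$ is RR2, then $-H(p)\ge -H(q)$.

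In particular, for a positively PQD ordered family with TP2 densities,

$$\theta_1<\theta_2\ \Rightarrow\ -H(c_{\theta_1})\le -H(c_{\theta_2}),$$

and with RR2 densities the opposite inequality holds.

**Proof:** Suppose first that $p$ is TP2.

**Finite tables.** Put $L_{ij}=1+\log p_{ij}$ if $p_{ij}>0$, and $L_{ij}=0$ otherwise. Every cell satisfies

$$\eta(q_{ij})-\eta(p_{ij})\ge(q_{ij}-p_{ij})L_{ij}.$$

If $p_{ij}>0$, this says that $\eta$ lies above its tangent at $p_{ij}$. If $p_{ij}=0$, then $D$ vanishes at the corners of the cell by Observation 3.1, so $q_{ij}=0$ by (3) and both sides are zero.

Sum over the cells, substitute (3), and collect the coefficient of each nonzero $D_{ij}$, which is $L_{ij}+L_{i+1,j+1}-L_{i,j+1}-L_{i+1,j}$. This gives

$$\sum_{i,j}\eta(q_{ij})-\sum_{i,j}\eta(p_{ij})\ \ge\ \sum_{D_{ij}>0}D_{ij}\,\log\frac{p_{ij}\,p_{i+1,j+1}}{p_{i,j+1}\,p_{i+1,j}}\ \ge\ 0, \tag{4}$$

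because, by Observation 3.1, each ratio has positive entries and is at least $1$.

**The limit.** Let $p^{(n)}$ and $q^{(n)}$ be the step functions equal on each cell to the averages $n^2p_{ij}$ and $n^2q_{ij}$. Then $\int\eta(p^{(n)})=\sum\eta(p_{ij})+2\log n$, and likewise for $q$. Since $p^{(n)}\to p$ almost everywhere and $\eta\ge-1/e$, Fatou's lemma, (4), and Jensen's inequality on each cell give, in this order,

$$\int\eta(p)\ \le\ \liminf_n\int\eta(p^{(n)})\ \le\ \liminf_n\int\eta(q^{(n)})\ \le\ \int\eta(q).$$

**The RR2 case.** Replacing $V$ by $1-V$ turns a copula $C$ into $u-C(u,1-v)$, with density $c(u,1-v)$. This preserves entropy, reverses the order between copulas, and exchanges RR2 with TP2. The second claim thus follows from the first. ∎

Negatively ordered families are covered by exchanging $\theta_1$ and $\theta_2$. We also recover the consequence for Spearman's $\rho_s(C)=12\int C-3$.

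**Corollary 3.3:** *In a PQD ordered family whose densities are all TP2, or all RR2, $|\rho_s(C_\theta)|\le|\rho_s(C_{\theta'})|$ implies $-H(c_\theta)\le-H(c_{\theta'})$.*

**Proof:** The reflection above changes only the sign of $\rho_s$, so we may assume TP2. Integrating (2) over the four quadrants at $(u,v)$ gives $C(1-u-v+C)\ge(u-C)(v-C)$, that is, $C\ge uv$. Thus $\rho_s\ge0$, and the hypothesis reads $\int C_\theta\le\int C_{\theta'}$. The two copulas are continuous and comparable, so $C_\theta\le C_{\theta'}$ and Theorem 3.2 applies. ∎

### 3.2 An Example with a Vanishing Density

For positive densities the second half of Observation 3.1 is unnecessary, and the proof reduces to (4) and the limit. However, zeros occur in standard families.

**Example 3.4:** For $-\tfrac12\le\theta<0$, the Clayton copula has density

$$c_\theta(u,v)=(1+\theta)(uv)^{-\theta-1}\,(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}$$

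where $u^{-\theta}+v^{-\theta}>1$, and zero elsewhere. This density is RR2, because the last exponent is non-negative and $s(s+a+b)\le(s+a)(s+b)$ for $a,b\ge0$. Near the origin $\log c_\theta=-\infty$, so it is not a real-valued test function for the supermodular order. Theorem 3.2 applies as it stands.

### 3.3 Relation to Earlier Arguments

The chain (1) is short only because its first inequality is cited. A complete proof along those lines has three further tasks:

- Prove the supermodular comparison for well-behaved test functions. This is usually done by a sequence of mass transfers, or by representing the test function through a measure.
- Extend it to the possibly discontinuous and unbounded function $\log p$.
- Treat the set where $\log p=-\infty$.

The second task is not a formality. Côté and Wang [2026] point out that Tchen's theorem has a uniform integrability requirement that is often omitted when it is quoted. They leave the unrestricted bivariate comparison open, even when the larger vector is comonotonic. In our proof the first task becomes the collection of coefficients in (4), the second does not arise, and the third is settled by the identity in Observation 3.1.

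The individual ingredients have precedents. Pairing the convexity of $\eta$ with the supermodularity of $\log p$ is the idea of Tenzer and Elidan [2013], and our tangent inequality is the cellwise form of their Kullback-Leibler step. The regrouping in (4) is summation by parts, the classical mechanism behind the bivariate supermodular order on a finite grid [Tchen, 1980, Meyer and Strulovici, 2012]. It is standard that TP2 passes from a density to masses of rectangles [Dümbgen and Mösching, 2023, Remark 16]. The second half of Observation 3.1 is a variant of the fact that a zero in a totally positive matrix casts a "shadow" of zeros [de Boor and Pinkus, 1982]. Recovering mutual information from quantized variables is also classical [Cover and Thomas, 1991]. Our contribution is to combine these so that no comparison theorem for general test functions is needed.

## 4 Summary

We proved the monotonicity of the copula entropy for PQD ordered TP2 and RR2 families, with no added assumption on the densities. On every grid, the gain in negative entropy is at least a sum of local log odds ratios, weighted by the gap between the two copulas. The PQD order makes the weights non-negative, TP2 makes the log odds ratios non-negative, and refining the grid gives the theorem.
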